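# Kernel plug-in martingales on arbitrary sequences of p-values

Claude

*Autonomous unpublished manuscript*

## Abstract

A plug-in martingale tests exchangeability by betting on each conformal p-value with a kernel estimate of the density of the earlier ones. It is known to grow at least as fast as any fixed positive continuous betting function, provided that the p-values are stable and the estimates are consistent. This paper asks which kernels and bandwidths deliver this guarantee without the two assumptions. For the ordinary kernel estimate the answer is that the kernel must be positive definite and the bandwidth slowly varying. These conditions are sufficient on all sequences and necessary already on stable ones. In particular, Silverman's rule fails: we construct data on which the original plug-in martingale decays exponentially while the simple mixture martingale grows exponentially. For recursive estimates, polynomial bandwidths work exactly when the Fourier transform of the kernel is monotone. Finally, a recursive estimate with the Laplace kernel attains the minimax order of regret, $N^{1/3}$, against log-Lipschitz betting functions.

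## 1 Introduction

Many guarantees in machine learning rest on the exchangeability of the data, and it is useful to monitor this assumption as the examples arrive. Conformal testing does so in two steps. The examples are converted into p-values, which are independent and uniform under exchangeability. A gambler then bets against their uniformity, and the gambler's capital measures the evidence against the assumption.

Fedorova et al. (2012) proposed betting with a kernel density estimate computed from the past p-values. They proved that this plug-in martingale is competitive with fixed betting functions under two assumptions: the empirical distribution of the p-values has a limiting density, and the estimates converge to it uniformly. When exchangeability fails, however, the p-values need not be independent or identically distributed, and neither assumption is assured. It is therefore natural to ask whether the kernel martingale itself is competitive.

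In the experiments of Fedorova et al. the settings of the estimator made little difference. We show that in the worst case they decide the answer, and we determine exactly which settings work.

### 1.1 Related work

Conformal testing, with the power and simple mixture martingales, is due to Vovk et al. (2003). Alternatives to kernel betting include histograms (Eliades and Papadopoulos, 2020; Ding et al., 2026) and mixtures of betting functions (Bhattacharyya and Ramdas, 2026). It is standard that some competitive martingale exists, since one can mix over a countable dense set of betting functions.

Betting on p-values is sequential density estimation under logarithmic loss. The entropy bounds of Opper and Haussler (1999) and Cesa-Bianchi and Lugosi (2001) give minimax regret $O(N^{1/3})$ for Lipschitz densities bounded away from zero. They concern the normalised maximum likelihood strategy, which needs the horizon and integrates over all continuations of the sequence. Hore et al. (2026) obtain pathwise regret $O(\sqrt{N\log N})$ against monotone densities bounded above and below, by aggregating experts on suitably separated sequences. Their guarantee for a plug-in estimator assumes i.i.d. data.

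Kernel estimates can be inconsistent on ergodic data (Györfi and Lugosi, 1992), and no estimator is consistent on all sequences that have a limiting density (Nobel et al., 1998). From the latter paper we borrow the device of concatenating samples from rapidly oscillating densities. Inconsistency does not settle our question, because an estimate can bet well without converging. We know of no earlier characterisation of the kernel estimates that have sublinear regret on individual sequences.

Recursive kernel estimates go back to Wolverton and Wagner (1969). Section 4 draws on two further ideas. One is to count the outcome being predicted as part of the sample and then renormalise, as Kotłowski and Grünwald (2011) do for exponential families. The other is the link between the Laplace kernel and the roughness penalty of Good and Gaskins (1971), studied for i.i.d. data by Eggermont and LaRiccia (1999).

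### 1.2 This paper

Section 2 recalls conformal testing. Section 3 characterises the competitive kernel martingales, ordinary (Theorem 1) and recursive (Theorem 2), and treats Silverman's rule (Theorem 3). Section 4 gives a closed-form kernel martingale whose regret has the minimax order, with no logarithmic factor and no knowledge of the horizon (Theorem 4). Section 5 discusses the scope of the results.

## 2 Exchangeability martingales

This section fixes notation and recalls the known constructions.

### 2.1 On-line calculation of p-values

The examples are pairs $z_i=(x_i,y_i)$ of a vector and a label. After $n$ examples, the nearest neighbour nonconformity scores are
$$
\alpha_i=\frac{\min_{j\le n,\ j\ne i,\ y_j=y_i}\|x_i-x_j\|}{\min_{j\le n,\ y_j\ne y_i}\|x_i-x_j\|},\qquad i\le n,
$$
with any fixed convention where the ratio is undefined. The $n$th p-value is
$$
p_n=\frac{\#\{i\le n:\alpha_i>\alpha_n\}+\theta_n\,\#\{i\le n:\alpha_i=\alpha_n\}}{n}, \tag{1}
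$$
where the $\theta_n$ are independent and uniform on $(0,1]$. For exchangeable examples the $p_n$ are independent and uniform (Vovk et al., 2003, Theorem 1).

### 2.2 Martingales for testing

A *betting function* is a probability density on $[0,1]$. If each betting function $f_n$ is determined by $p_1,\dots,p_{n-1}$, then
$$
S_N=\prod_{n=1}^N f_n(p_n) \tag{2}
$$
is a martingale under exchangeability. The *simple mixture* martingale is $M_N=\int_0^1\prod_{n\le N}\varepsilon p_n^{\varepsilon-1}\,d\varepsilon$.

The *regret* of $S$ against a fixed betting function $f$ is
$$
R_N(f)=\sum_{n=1}^N\log f(p_n)-\log S_N .
$$
We call $S$ *competitive* on a sequence $(p_n)$ if $\limsup_N R_N(f)/N\le0$ for every positive continuous betting function $f$.

## 3 Martingales based on kernel estimates

### 3.1 Previous results: stable sequences

A sequence $(p_n)$ is *stable* if its empirical distributions converge weakly to a distribution with a positive continuous density $\rho$ on $[0,1]$. Theorem 2 of Fedorova et al. (2012) states that $S$ is competitive on a stable sequence if its betting functions are *consistent*, meaning that $\log f_n\to\log\rho$ uniformly.

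Their implementation reflects the sample at 0 and 1 and uses the Gaussian kernel. The bandwidth is given by Silverman's rule: $0.9\min(\mathrm{sd},\mathrm{IQR}/1.34)$ times the sample size to the power $-1/5$.

### 3.2 Assumptions

A *kernel* is an even probability density $K$ on $\mathbb R$ that is non-increasing on $[0,\infty)$, and finite and continuous at 0. Write
$$
K_h(x)=h^{-1}K(x/h),\qquad \widehat K(u)=\int K(x)\cos(ux)\,dx .
$$
Reflection at the endpoints gives
$$
k_h(p,q)=K_h(p-q)+K_h(p+q)+K_h(p+q-2).
$$
For $q\in[0,1]$,
$$
\int_{-1}^1K_h\ \le\ \int_0^1k_h(p,q)\,dp=\int_{-1}^2K_h(x-q)\,dx\ \le\ 1. \tag{3}
$$
We study the betting functions
$$
f_n(p)=\frac1{Z_n}\Bigl(a+\sum_{i<n}k_{h(n,i)}(p,p_i)\Bigr), \tag{4}
$$
where $Z_n$ is the normalising constant. The *ordinary* martingale has $h(n,i)=h_n$. The *recursive* martingale has $h(n,i)=h_i$, so each p-value keeps its original bandwidth.

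The constant $a\ge0$, when positive, prevents the capital from becoming zero. Fedorova et al. use $a=0$, in which case we put $f_1=1$.

Except in Theorem 3, the bandwidths in this section are deterministic and satisfy the usual conditions
$$
h_1\ge h_2\ge\cdots,\qquad h_n\to0,\qquad nh_n/\log n\to\infty . \tag{5}
$$
By (3), $Z_n\le a+n-1$, and $Z_n/n\to1$ whenever $h_n\to0$.

### 3.3 Growth rate of kernel plug-in martingales

**Theorem 1.** *Let $a>0$ and assume (5). For the ordinary martingale the following are equivalent:*

1. *it is competitive on every stable sequence;*
2. *it is competitive on every sequence in $[0,1]$;*
3. *$\widehat K\ge0$ everywhere and $h_{2n}/h_n\to1$.*

**Theorem 2.** *Let $a>0$ and $h_n=Cn^{-\gamma}$, where $C>0$ and $0<\gamma<1$. For the recursive martingale, each of statements 1 and 2 holds if and only if $\widehat K$ is non-increasing on $[0,\infty)$.*

The table shows what the theorems mean for common kernels. An example of a slowly varying bandwidth is $h_n=1/\log(n+1)$.

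| Kernel | $\widehat K(u)$ | Ordinary, slowly varying $h_n$ | Ordinary, $Cn^{-\gamma}$ | Recursive, $Cn^{-\gamma}$ |
|---|---|---|---|---|
| Gaussian | $e^{-u^2/2}$ | competitive | fails | competitive |
| Laplace | $1/(1+u^2)$ | competitive | fails | competitive |
| Triangular | $2(1-\cos u)/u^2$ | competitive | fails | fails |
| Epanechnikov | $3(\sin u-u\cos u)/u^3$ | fails | fails | fails |
| Rectangular | $(\sin u)/u$ | fails | fails | fails |

Every failure occurs on p-values produced by (1) from actual examples. It occurs against the gambler who never bets, $f\equiv1$, and it persists when $a=0$.

For the original settings the failure is stronger.

**Theorem 3.** *Consider the ordinary martingale with the Gaussian kernel and any $a\ge0$. Let $0<\gamma<1$. Suppose that the bandwidth, which may depend on the past p-values, satisfies $n^\gamma h_n\to C(\rho)\in(0,\infty)$ on every stable sequence with density $\rho$. Then there is a sequence of examples in $\mathbb R^2\times\{0,1\}$ such that, for all values of the $\theta_n$, the p-values (1) are stable and*
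$$
\limsup_{N\to\infty}\frac1N\log S_N<0<\liminf_{N\to\infty}\frac1N\log M_N .
$$

Silverman's rule satisfies the hypothesis with $\gamma=1/5$, because the standard deviation and quartiles of a stable sequence converge, with or without reflection. Finitely many initial bandwidths may be defined arbitrarily. The theorem of Fedorova et al. is not contradicted: on these data their estimator is not consistent.

We prove the sufficiency parts of Theorems 1 and 2 first, then the necessity parts, and then Theorem 3.

### 3.4 Sufficiency

The following lemma takes the place of consistency. Its bound does not depend on the order of the indices, although the product does.

**Lemma 1.** *Let $(G_{ij})$ be a symmetric $\ell\times\ell$ matrix with non-negative entries and diagonal entries at most $b$. Suppose that $c>0$ and $\sum_{i,j\in I}G_{ij}\ge c|I|^2$ for every set of indices $I$. Then, for $a>0$ and $d=\min(\ell,\lceil b/c\rceil)$,*
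$$
\prod_{n=1}^{\ell}\Bigl(a+\sum_{i<n}G_{ni}\Bigr)\ \ge\ a^d\Bigl(\frac{c(\ell-d)}e\Bigr)^{\ell-d}.
$$

*Proof of Lemma 1.* Denote the factors on the left by $r_n$. If $|I|=j$, then keeping only the pairs inside $I$ gives
$$
\sum_{n\in I}r_n\ \ge\ aj+\tfrac12(cj^2-bj)_+\ \ge\ aj+\tfrac c2(j-d)_+^2 .
$$
The rest is the classical weak majorisation argument. Let $r_{(1)}\le\dots\le r_{(\ell)}$ be the sorted factors. Put $s_j=a$ for $j\le d$ and $s_j=c(j-d-\frac12)$ for $j>d$. By the last display, all partial sums of $s_j-r_{(j)}$ are non-positive. The weights $1/r_{(j)}$ are positive and non-increasing, so summation by parts yields
$$
\sum_j\log\frac{s_j}{r_{(j)}}\le\sum_j\frac{s_j-r_{(j)}}{r_{(j)}}\le0 .
$$
It remains to bound $\prod_j s_j$ using $\log(j-\frac12)\ge\int_{j-1}^j\log x\,dx$. ∎

*Proof of sufficiency in Theorems 1 and 2.* In both cases $\widehat K\ge0$; in Theorem 2 this is because $\widehat K$ vanishes at infinity. Since $K$ is continuous at 0, $\widehat K$ is then integrable and Fourier inversion holds almost everywhere. By the monotonicity of $K$ it holds everywhere. Hence
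$$
\langle\mu,\nu\rangle=\iint K_h(x-y)\,d\mu(x)\,d\nu(y)
$$
is a positive semidefinite form on finite signed measures.

Fix $m$ and split $[0,1]$ into $m$ equal cells. Let the points $p_i$, $i\in I$, lie in one cell. Take $\mu=\sum_{i\in I}\delta_{p_i}$, and let $\nu$ be Lebesgue measure on the $\sqrt h$-neighbourhood of the cell in $\mathbb R$. The Cauchy–Schwarz inequality gives
$$
\sum_{i,j\in I}K_h(p_i-p_j)\ge\frac{\langle\mu,\nu\rangle^2}{\langle\nu,\nu\rangle}\ge c(h)|I|^2,
\qquad
c(h)=\frac{\bigl(\int_{-\sqrt h}^{\sqrt h}K_h\bigr)^2}{1/m+2\sqrt h}. \tag{6}
$$
Note that $c(h)\to m$ as $h\to0$. Let $N_1,\dots,N_m$ count how many of $p_1,\dots,p_N$ fall in each cell.

*The ordinary martingale.* For $n\le N$, monotonicity gives $K_{h_n}\ge(h_N/h_n)K_{h_N}$. The numerator of $f_n(p_n)$ is therefore at least
$$
\frac{h_N}{h_n}\Bigl(a+\sum_i K_{h_N}(p_n-p_i)\Bigr),
$$
where the sum is over the $i<n$ with $p_i$ in the cell of $p_n$.

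Apply Lemma 1 in each cell, with $b=K(0)/h_N$ and $c=c(h_N)$. Here $d=O(1/h_N)$, so $d\log N=o(N)$ by (5). The logarithm of the bound for cell $j$ is thus $N_j\log(mN_j/e)+o(N)$. Also $\sum_{n\le N}\log Z_n\le N\log(N/e)+O(\log N)$. Together these give
$$
\log S_N\ \ge\ \sum_{j=1}^mN_j\log\frac{mN_j}N-\sum_{n=1}^N\log\frac{h_n}{h_N}-o(N). \tag{7}
$$
Grouping the indices into the ranges $2^{-j}N<n\le2^{1-j}N$, we get
$$
\frac1N\sum_{n=1}^N\log\frac{h_n}{h_N}\le\sum_{j\ge1}j\,2^{1-j}\sup_{n>2^{-j}N}\log\frac{h_n}{h_{2n}} .
$$
If $h_{2n}/h_n\to1$, the right side tends to zero by dominated convergence.

*The recursive martingale.* Put $n_0=\lceil\sqrt N\rceil$. Bound the numerators with $n<n_0$ below by $a$, and drop the terms with $i<n_0$ from the other numerators. For indices $n_0\le i,j\le N$ belonging to one cell, put
$$
G_{ij}=K_{h_{\min(i,j)}}(p_i-p_j)=K_{h_{n_0}}(p_i-p_j)+\sum_{l>n_0}\mathbf 1_{\{i\ge l\}}\mathbf 1_{\{j\ge l\}}\,(K_{h_l}-K_{h_{l-1}})(p_i-p_j).
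$$
Since $\widehat K$ is non-increasing, each difference $K_{h_l}-K_{h_{l-1}}$ has a non-negative Fourier transform. Each term of the last sum is therefore a positive semidefinite matrix. By (6), Lemma 1 applies with $c=c(h_{n_0})$ and $b=K(0)/h_N$. The discarded indices cost $O(\sqrt N\log N)$, so we obtain (7) without its second sum.

*Conclusion.* Let $f$ be a positive continuous betting function, and let $f^{(m)}$ be obtained by averaging it over each cell. Kullback–Leibler divergence is non-negative, so the first sum in (7) is at least $\sum_{n\le N}\log f^{(m)}(p_n)$. In both cases, therefore,
$$
\limsup_N R_N(f)/N\le\|\log f-\log f^{(m)}\|_\infty .
$$
The right side tends to zero as $m\to\infty$. This proves statement 2, which implies statement 1. ∎

### 3.5 Necessity

We use two lemmas. The first turns a schedule of densities into a data sequence. Given probability densities $g_1,g_2,\dots$ on $[0,1]$, define
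$$
\bar f_n(p)=\frac1n\sum_{i\le n}\int_0^1k_{h(n,i)}(p,q)\,g_i(q)\,dq,
\qquad
\Gamma_n=\int_0^1g_n(p)\log\bar f_n(p)\,dp .
$$

**Lemma 2.** *Let $a\ge0$ and assume (5). Suppose that $g_n\le2$, that $\inf_{n,p}\bar f_n(p)>0$, and that $n^{-1}\sum_{i\le n}g_i$ converges weakly to a positive continuous density $\rho$. Then there is a sequence of examples in $\mathbb R^2\times\{0,1\}$ such that, for all values of the $\theta_n$, the p-values are stable with density $\rho$ and*
$$
\log S_N\le\sum_{n=1}^N\Gamma_n+o(N).
$$

*Proof of Lemma 2.* Draw independent $q_n$ with densities $g_n$. We first show that, almost surely, both conclusions hold simultaneously for all sequences $(p_n)$ in $[0,1]$ satisfying
$$
|p_n-q_n|\le5/n . \tag{8}
$$
Stability follows from the strong law of large numbers applied to $\mathbf 1_{\{q_n\le x\}}$ for rational $x$.

Define $k^+_{n,i}$ like $k_{h(n,i)}$, but with $K_h(x)$ replaced by $K_h((|x|-10/i)_+)$. Under (8),
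$$
\sum_{i<n}k_{h(n,i)}(p_n,p_i)\le Y_n:=\sum_{i<n}k^+_{n,i}(q_n,q_i).
$$
The replacement increases the integral of $K_{h(n,i)}$ by at most $20K(0)/(ih_n)$. Given $q_n$, the variable $Y_n$ is therefore a sum of independent terms in $[0,3K(0)/h_n]$, with mean at most
$$
n\bar f_n(q_n)+O(h_n^{-1}\log n)=n\bar f_n(q_n)+o(n).
$$
As $\bar f_n\le2$, its conditional variance is $O(n/h_n)$. For $\xi>0$, Bernstein's inequality bounds the probability that $Y_n$ exceeds its conditional mean by $\xi n$ by $\exp(-c_\xi nh_n)$, with $c_\xi>0$. This is summable by (5). So almost surely
$$
f_n(p_n)\le\bar f_n(q_n)+o(1).
$$
The variables $\log\bar f_n(q_n)$ are independent and uniformly bounded, with means $\Gamma_n$. The strong law now gives the bound on $\log S_N$.

Fix a realisation $(q_n)$ with these properties. It remains to find examples whose p-values satisfy (8). Let $y_n=n\bmod2$ and $\|x_n\|=10^n$. The directions of $x_1,\dots,x_4$ are arbitrary, since (8) is automatic for $n\le4$.

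For $n\ge5$ put $R=10^{n-1}$. Each old point already has neighbours with both labels within distance $1.1R$, and it is at least $9R$ from $x_n$. Thus adding $z_n$ changes no old score.

The numerator of $\alpha_n$ lies in $[9.9R,10.1R]$. Its denominator equals $9R$ if $x_n=10x_{n-1}$, and is at least $9.9R$ if $x_n=-10x_{n-1}$. By continuity, moving $x_n$ around its circle produces every score in $(1.03,1.1)$.

Choose $\alpha_n$ in this interval, different from all earlier scores, so that exactly $\min(\lfloor nq_n\rfloor,n-5)$ of $\alpha_5,\dots,\alpha_{n-1}$ exceed it. At most four other scores exceed it, so (8) holds for every $\theta_n$. ∎

The second lemma supplies the schedule. It writes a fine oscillation into the p-values on half of the unit interval, sends the p-values to the other half while the bandwidth shrinks, and then erases the oscillation.

**Lemma 3.** *Let $a\ge0$ and assume (5). Let $u>0$ and let $\tau>1$ be a dyadic rational. Suppose that*
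$$
h_{\lceil tT\rceil}/h_T\to\eta(t)\qquad\text{for all }t\in[1,2\tau-1]
$$
*as $T\to\infty$ along some set of powers of two. Put $\kappa(t)=\widehat K(u\eta(t))$, and let $\kappa_1$ and $\kappa_2$ be its right limits at $1$ and $\tau$. Assume one of the following:*

- *the martingale is ordinary, and $\kappa_1<0$ or $\kappa_1<\kappa_2$;*
- *the martingale is recursive, and $\kappa_1>\kappa_2$.*

*Then there are examples whose p-values, for all values of the $\theta_n$, are stable with $\rho\equiv1$ and satisfy $\liminf_N N^{-1}\log S_N<0$.*

*Proof of Lemma 3.* The right limits exist because $\eta$ is monotone and $\widehat K$ is continuous.

*One round.* Fix a dyadic $\delta\in(0,\tau-1)$ and an even $m$. Split $[0,1]$ into $m$ equal cells. Let $A$ be the union of alternate cells and $B$ its complement. For large $T$ in the given set, choose a multiple $\omega$ of $2\pi m$ in such a way that $\omega h_T\to u$.

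A *round* occupies the steps $T<n\le(2\tau-1)T$ and uses the densities
$$
g_n(p)=v(t,p)+w(t)\mathbf 1_A(p)\cos\omega p,\qquad t=n/T,
$$
where $v$ and $w$ are as follows.

| $t$ | $(1,1+\delta]$ | $(1+\delta,\tau]$ | $(\tau,\tau+\delta]$ | $(\tau+\delta,2\tau-1]$ |
|---|---|---|---|---|
| $v(t,\cdot)$ | $1$ | $2\cdot\mathbf 1_B$ | $1$ | $2\cdot\mathbf 1_A$ |
| $w(t)$ | $1$ | $0$ | $-1$ | $0$ |

Suppose that $g_1=1$ and that all but a fixed finite set of the densities before the round equal 1. Then $\sum_{n\le T}\Gamma_n\le o(T)$. By (3), $\bar f_n$ stays between two positive constants during the round.

Put $V(t,p)=1+\int_1^tv(s,p)\,ds$, and write $V_A(t)$ for its value on $A$. Put also
$$
W(t)=\begin{cases}\kappa(t)\int_1^tw(s)\,ds&\text{for the ordinary martingale,}\\[2pt] \int_1^t\kappa(s)w(s)\,ds&\text{for the recursive martingale.}\end{cases}
$$
If $p$ is interior to a cell, then as $h\to0$ the reflected terms and the other cells carry a vanishing part of the mass of $k_h(p,\cdot)$. Moreover,
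$$
\int_{\mathbb R}K_h(p-q)\cos\omega q\,dq=\widehat K(\omega h)\cos\omega p .
$$
So for such $p$ and fixed $t$,
$$
\bar f_{\lceil tT\rceil}(p)=\frac{V(t,p)+\mathbf 1_A(p)W(t)\cos\omega p}{t}+o(1), \tag{9}
$$
with a uniformly bounded error. In the recursive case this step also uses dominated convergence in $s$.

Apply the inequality $\log y\le\log x+(y-x)/x$ with $y=\bar f_{\lceil tT\rceil}$ and $x=V/t$, and integrate against $g_{\lceil tT\rceil}$. On each cell $v$ and $V$ are constant, $\cos\omega p$ has mean 0, and $\cos^2\omega p$ has mean $\frac12$. Hence
$$
\limsup_T\Gamma_{\lceil tT\rceil}\le\int_0^1v(t,p)\log\frac{V(t,p)}t\,dp+\frac{w(t)W(t)}{4V_A(t)} .
$$
Since $\partial_tV=v$ and $\int_0^1v\,dp=1$, the integral of the first term over $t\in[1,s]$ equals
$$
\int_0^1V(s,p)\log\frac{V(s,p)}s\,dp .
$$
This vanishes for $s=1+\delta$ and for $s=2\tau-1$, where $V(s,\cdot)\equiv s$. For these two values of $s$, Fatou's lemma gives
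$$
\limsup_T\frac1T\sum_{n\le sT}\Gamma_n\le J(s):=\int_1^s\frac{w(t)W(t)}{4V_A(t)}\,dt . \tag{10}
$$
Wherever $w\ne0$ we have $1\le V_A\le1+2\delta$. Therefore, as $\delta\to0$,
$$
J(1+\delta)=\frac{\kappa_1}8\delta^2+o(\delta^2),\qquad
J(2\tau-1)=\pm\frac{\kappa_1-\kappa_2}8\delta^2+o(\delta^2),
$$
with the plus sign for the ordinary martingale and the minus sign for the recursive one. By hypothesis we can fix $\delta$ and one of the two values of $s$ so that $J(s)<0$. This number does not depend on $m$.

*Repeating the round.* Play rounds with $m=2,4,6,\dots$, and put $g_n=1$ outside the rounds. By (10), each round can be started at a time $T$ so late that
$$
\sum_{n\le sT}\Gamma_n\le \tfrac12TJ(s)
$$
and at least half of $g_1,\dots,g_T$ equal 1.

Then for every $n$ at least a fraction $1/(4\tau)$ of $g_1,\dots,g_n$ equal 1, so $\inf_{n,p}\bar f_n(p)>0$. During a round the distribution function of $g_n$ is within $1/m$ of the uniform one, so $g_n\to1$ weakly. Lemma 2 completes the proof. ∎

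*Proof of necessity in Theorem 1.* The conclusion of Lemma 3 contradicts statement 1, with $f\equiv1$. It suffices to check that the lemma applies whenever statement 3 fails.

If $h_{2n}/h_n\to1$ and $\widehat K(u)<0$ for some $u>0$, it applies with $\tau=2$, $\eta\equiv1$ and $\kappa_1<0$.

Suppose now that $h_{2n}/h_n\not\to1$, and put $D_j=\log(h_{2^j}/h_{2^{j+1}})$. By monotonicity, there is $c\in(0,1)$ with $D_j\ge c$ infinitely often. Since $nh_n\to\infty$, we also have $D_j\le1$ infinitely often.

Start from any index with $D\le1$, and let $j+1$ be the first later index with $D_{j+1}\ge c$. Then $D_j\le1$. Thus infinitely many $j$ satisfy both $D_j\le1$ and $D_{j+1}\ge c$.

Take $\tau=4$ and $T=2^j$ for these $j$. Helly's selection theorem gives a subsequence along which $\eta$ exists. It satisfies
$$
\eta(1+)\ge\eta(2)\ge e^{-1},\qquad \eta(4+)\le e^{-c}\eta(2).
$$
So $r=\eta(4+)/\eta(1+)$ lies in $[0,1)$.

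There is $x>0$ with $\widehat K(x)<\widehat K(rx)$. Otherwise iteration would give $\widehat K(x)\ge\widehat K(0)=1$ for all $x>0$, contrary to the Riemann–Lebesgue lemma. The choice $u=x/\eta(1+)$ gives $\kappa_1<\kappa_2$. ∎

*Proof of necessity in Theorem 2.* Here $\eta(t)=t^{-\gamma}$. If $\widehat K$ is not non-increasing on $[0,\infty)$, then $\widehat K(u)>\widehat K(u\tau^{-\gamma})$ for some $u>0$ and $\tau>1$. By continuity $\tau$ can be taken dyadic, and Lemma 3 applies. ∎

### 3.6 Silverman's rule

The Fourier transform of the Gaussian kernel decays so quickly that there is no need to divert the p-values. This lets us make the capital small at all large times.

*Proof of Theorem 3.* Let $w(t)$ equal $1$, $0$ and $-1$ on $(1,2]$, $(2,3]$ and $(3,4]$ respectively, and let $W_0(t)=\int_1^tw$. The function $\kappa(t)=\exp(-u^2t^{-2\gamma}/2)$ is increasing, so
$$
J_+:=\int_1^2\frac{(t-1)\kappa(t)}{8t}\,dt\le\frac{\kappa(2)}{16},
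\qquad
J_-:=\int_3^4\frac{(4-t)\kappa(t)}{8t}\,dt\ge\frac{\kappa(3)}{64}.
$$
As $u\to\infty$, $\kappa(3)/\kappa(2)\to\infty$. Fix $u$ such that $\Delta:=(J_--4J_+)/12>0$. Then fix $\beta\in(0,\frac14]$ and $\xi>0$ with $\beta^2/3+\xi<\Delta$, and put
$$
\rho(p)=1+\beta(1-2p),\qquad h_n^*=(1+\xi)\,C(\rho)\,n^{-\gamma}.
$$
We first analyse the ordinary martingale $S^*$ with the deterministic bandwidths $h_n^*$.

For $T=1,4,16,\dots$ choose positive multiples $\omega_T$ of $2\pi$ with $\omega_Th_T^*\to u$. Put $g_1=\rho$ and
$$
g_n(p)=\rho(p)+\tfrac12w(n/T)\cos\omega_Tp,\qquad T<n\le4T .
$$
These densities lie between $\frac14$ and $\frac74$ and converge weakly to $\rho$. So Lemma 2 applies to $S^*$, and we take the examples it provides.

The oscillations of every completed block $(T,4T]$ cancel in $\sum_ig_i$. As in (9), for $0<p<1$,
$$
\bar f_{\lceil tT\rceil}(p)=\rho(p)+\frac{\kappa(t)W_0(t)}{2t}\cos\omega_Tp+o(1).
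$$
Using $\log x\le x-1$, we obtain
$$
\Gamma_{\lceil tT\rceil}\le\int_0^1g_{\lceil tT\rceil}\,(\bar f_{\lceil tT\rceil}-1)\,dp\ \longrightarrow\ \frac{\beta^2}3+\frac{w(t)W_0(t)\kappa(t)}{8t}.
$$
The convergence is bounded, so it also holds in $L^1([1,4])$.

Up to $o(T)$, the last term contributes $(J_+-J_-)T$ over a complete block and at most $J_+T$ over any initial part of it. The starting points of the blocks before $(T,4T]$ sum to $(T-1)/3$. So for $T<N\le4T$,
$$
\sum_{n\le N}\Gamma_n\le\frac{\beta^2}3N+(J_+-J_-)\frac T3+J_+T+o(N)\le\Bigl(\frac{\beta^2}3-\Delta\Bigr)N+o(N).
$$

Now return to $S$. The p-values are stable with density $\rho$, so $h_n^*/h_n\to1+\xi$. For large $n$ we therefore have $K_{h_n}\le(h_n^*/h_n)K_{h_n^*}$. Both normalising constants are asymptotic to $n$, so $f_n\le(1+\xi+o(1))f_n^*$. It follows that
$$
\limsup_N\frac1N\log S_N\le\frac{\beta^2}3-\Delta+\xi<0 .
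$$

Finally, $-\log p$ is non-negative and lower semicontinuous, so stability gives
$$
\liminf_N\frac1N\sum_{n\le N}(-\log p_n)\ge-\int_0^1\rho(p)\log p\,dp=1+\frac\beta2 .
$$
The function $\log\varepsilon+(1-\varepsilon)(1+\beta/2)$ is positive on some closed interval of positive length just to the left of $\varepsilon=1$. Restricting the integral that defines $M_N$ to this interval shows that $M_N$ grows exponentially. ∎

## 4 A plug-in martingale with optimal regret

Theorem 2 shows that recursion makes polynomial bandwidths safe. With the Laplace kernel $\frac12e^{-|x|}$ it also gives a finite-sample bound of the best possible order.

### 4.1 The martingale

Reflecting the Laplace kernel repeatedly at both endpoints gives
$$
L_h(p,q)=\frac{\cosh\bigl(\min(p,q)/h\bigr)\cosh\bigl((1-\max(p,q))/h\bigr)}{h\sinh(1/h)} .
$$
Put $U_n=\sum_{i\le n}L_{h_i}(\cdot,p_i)$, with $U_0=0$, and bet with
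$$
f_n(p)=\frac{U_{n-1}(p)+\frac12L_{h_n}(p,p)}{Z_n},\qquad Z_n=n-\frac34+\frac{\coth(1/h_n)}{4h_n}. \tag{11}
$$
The extra term counts the candidate value $p$ as half an observation. Direct integration gives
$$
\int_0^1L_h(p,q)\,dp=1,\qquad \int_0^1L_h(p,p)\,dp=\frac12+\frac{\coth(1/h)}{2h},
$$
so $f_n$ is a betting function. Evaluating it takes $O(n)$ operations, the same order as computing the rank in (1).

### 4.2 Growth rate

Let $\mathcal F_\lambda$ be the set of positive betting functions whose logarithms are $\lambda$-Lipschitz.

**Theorem 4.** *For any positive non-increasing bandwidths, the martingale given by (11) satisfies*
$$
R_N(f)\le\sum_{n=1}^N\Bigl(\frac{\lambda^2h_n^2}2+\frac1{(4n-2)h_n}\Bigr)+\frac{\log2}2 \tag{12}
$$
*for all $N$, all $p_1,\dots,p_N\in[0,1]$, all $\lambda>0$ and all $f\in\mathcal F_\lambda$. In particular, the choice $h_n=(\lambda^2(4n-2))^{-1/3}$ gives*
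$$
R_N(f)\le1.79\,(\lambda^2N)^{1/3}+0.35 .
$$
*Conversely, for each $\lambda>0$ and all sufficiently large $N$, every martingale of the form (2) has $R_N(f)\ge0.02\,(\lambda^2N)^{1/3}$ for some $p_1,\dots,p_N$ and some $f\in\mathcal F_\lambda$.*

The comparator $f$ may be chosen after seeing the p-values. Knowledge of $\lambda$ affects only the constant, since $h_n=n^{-1/3}$ gives regret $O(N^{1/3})$ for every $\lambda$. The lower bound is a standard argument, included for completeness.

The upper bound uses a potential that combines relative entropy with relative Fisher information. Fix $N$ and $f\in\mathcal F_\lambda$. For a positive Lipschitz function $U$ on $[0,1]$, put
$$
\Psi_h(U)=\int_0^1U\Bigl(\psi-1+\frac{h^2}2(\psi')^2\Bigr)dp,\qquad \psi=\log\frac U{Nf},
$$
and let $\Psi_h(0)=0$.

**Lemma 4.** *If $U$ is positive and Lipschitz, or $U=0$, then for all $q\in[0,1]$,*
$$
\Psi_h\bigl(U+L_h(\cdot,q)\bigr)-\Psi_h(U)\le\log\frac{U(q)+\frac12L_h(q,q)}{Nf(q)}+\frac{\lambda^2h^2}2 .
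$$

*Proof of Lemma 4.* Write $L=L_h(\cdot,q)$. For $0<q<1$ we have $h^2L''=L$ away from $q$ and $L'(0)=L'(1)=0$, and $L'$ jumps by $-h^{-2}$ at $q$. Integration by parts gives
$$
\int_0^1(L\psi+h^2L'\psi')\,dp=\psi(q) \tag{13}
$$
for every Lipschitz $\psi$. By continuity, (13) also holds for $q=0$ and $q=1$.

For $0<s\le1$ let $\psi=\log((U+sL)/(Nf))$, and put $\varphi=(\log f)'$. Then
$$
\partial_s\psi=\frac L{U+sL},\qquad \frac{(U+sL)'}{U+sL}=\psi'+\varphi .
$$
Differentiating under the integral sign,
$$
\begin{aligned}
\frac d{ds}\Psi_h(U+sL)
&=\int_0^1\Bigl(L\psi+\frac{h^2}2L(\psi')^2+h^2\psi'\bigl(L'-L(\psi'+\varphi)\bigr)\Bigr)dp\\
&=\psi(q)+\frac{h^2}2\int_0^1L\bigl(\varphi^2-(\psi'+\varphi)^2\bigr)dp\\
&\le\log\frac{U(q)+sL(q)}{Nf(q)}+\frac{\lambda^2h^2}2 .
\end{aligned}
$$
The second line uses (13). The third uses $|\varphi|\le\lambda$ and $\int L=1$.

Now integrate over $s\in(0,1]$ and apply Jensen's inequality to the logarithm. When $U=0$ the lower endpoint causes no difficulty, because $\Psi_h(sL)=s\Psi_h(L)+s\log s\to0$. ∎

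*Proof of Theorem 4.* The potential is non-decreasing in $h$, so $\Psi_{h_n}(U_{n-1})\le\Psi_{h_{n-1}}(U_{n-1})$. The inequality $x\log(x/y)-x\ge-y$ gives $\Psi_{h_N}(U_N)\ge-N$. Summing Lemma 4 over $n$ therefore yields
$$
-N\le\sum_{n=1}^N\log\frac{Z_nf_n(p_n)}{Nf(p_n)}+\frac{\lambda^2}2\sum_{n=1}^Nh_n^2 .
$$
Equivalently,
$$
R_N(f)\le\sum_{n=1}^N\log Z_n-N\log\frac Ne+\frac{\lambda^2}2\sum_{n=1}^Nh_n^2 .
$$
Since $\coth x\le1+1/x$, we have $Z_n\le n-\frac12+\frac1{4h_n}$, and so
$$
\log Z_n\le\log\bigl(n-\tfrac12\bigr)+\frac1{(4n-2)h_n}.
$$
Stirling's formula with its monotone remainder gives
$$
\prod_{n\le N}\bigl(n-\tfrac12\bigr)=\frac{(2N)!}{4^NN!}\le\sqrt2\,\Bigl(\frac Ne\Bigr)^N .
$$
This proves (12).

For the stated bandwidths, the $n$th summand in (12) is $\frac38(4\lambda^2)^{1/3}(n-\frac12)^{-2/3}$. By convexity, $\sum_{n\le N}(n-\frac12)^{-2/3}\le3N^{1/3}$. The numerical bound follows from $\frac98\,4^{1/3}<1.79$.

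For the lower bound put $m=\lceil(\lambda^2N)^{1/3}\rceil$ and $b=\lambda/(4\pi m)$. Take $N$ so large that $b\le\frac12$ and $v:=N/(2m)\ge1$. For $\sigma\in\{-1,1\}^m$, define
$$
f_\sigma(p)=1+b\sigma_j\sin(2\pi mp)
$$
on the $j$th of $m$ equal cells. Each $f_\sigma$ belongs to $\mathcal F_\lambda$.

Let $p_1,\dots,p_N$ be independent and uniform, and let $X_j$ be the sum of $\sin(2\pi mp_n)$ over the $p_n$ in cell $j$. Then $\mathbf EX_j^2=v$ and $\mathbf EX_j^4\le3v^2+v\le4v^2$. Hölder's inequality gives $\mathbf E|X_j|\ge\sqrt v/2$.

By Jensen's inequality $\mathbf E\log S_N\le0$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$,
$$
\mathbf E\max_\sigma R_N(f_\sigma)\ge\frac{bm\sqrt v}2-\frac{Nb^2}2
=\Bigl(\frac1{8\sqrt2\,\pi}-\frac1{32\pi^2}+o(1)\Bigr)(\lambda^2N)^{1/3}.
$$
The constant exceeds $0.02$. ∎

## 5 Discussion and conclusions

A kernel plug-in martingale can be competitive without stability or consistency. For the estimates in Theorems 1 and 2, stability gives no advantage at all: a martingale that is competitive on the stable sequences is competitive on every sequence.

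The criteria differ from those of i.i.d. density estimation. The Epanechnikov kernel and the bandwidth $n^{-1/5}$ are the classical choices for squared error, yet either one is enough to make the ordinary martingale fail. With the Gaussian kernel and a deterministic polynomial bandwidth the repair is small: add a positive constant to the kernel sum and let each p-value keep its original bandwidth. The martingale (11) goes further and attains the minimax order of regret over $\mathcal F_\lambda$. On this class, the Bayesian approach suggested by Fedorova et al. can therefore improve the worst-case regret by at most a constant factor.

**Remark.** The counterexamples are designed against the estimator, and the decay rates given by the proofs are very small. They do not suggest that the published experiments on benchmark data are misleading. Indeed, (7) shows that for $a>0$, $\widehat K\ge0$ and $h_n=Cn^{-\gamma}$, the ordinary martingale has asymptotic regret at most $\gamma$ per example.

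As in the original theorem, our comparators are positive and continuous, which excludes the unbounded power betting functions. Averaging the martingale (11) with the simple mixture retains the performance of both, at a cost of $\log2$. We leave open the characterisation for general data-dependent bandwidths, and whether a comparably simple plug-in rule attains the minimax regret for smoother classes.
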